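# WHEN A DENSITY ESTIMATE CAN BE AN EXACT SMOOTHING OF THE UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Consider independent observations $X_1,X_2,\dots$ from an unknown distribution $F$ on $\mathbb R^d$, with characteristic function $\varphi$. On the line, Nadaraya [12] and Schuster [16] proved that suitable kernel estimates converge uniformly precisely when $F$ has a uniformly continuous density. Schuster's proof passes from the estimate to its expectation, which is a convolution of $F$ with a probability density. Such a convolution inherits every convex, translation invariant bound satisfied by $F$. The estimate itself ordinarily does not, and its sampling error has to be controlled anew for each derivative and each norm.

We show that the sampling error can be absorbed into the smoothing. Call a sequence of estimates $f_n$ an *exact smoothing* of $F$ if, with probability one,

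$$f_n=F*Q_n\qquad\text{for all large }n,$$

where the $Q_n$ are probability distributions tending weakly to the unit mass at $0$. Thus $f_n$, although computed from the sample alone, is exactly the law of a new observation plus a small independent error. The error law $Q_n$ depends on the sample and on $F$, and is not known.

For a class of absolutely continuous distributions closed under changes of scale, we prove that one sequence of estimates can be an exact smoothing of every member if and only if two conditions hold (Theorem 4.3). The characteristic functions must have no zeros, and the probabilities of the unit cubes must be bounded by multiples of one summable sequence. A finite moment of order greater than $d$ is enough for the second condition, while a moment of order $d$ is not. Zeros can be allowed if a rare random change of scale is allowed too (Theorem 2.4). For a class of exponentially decaying densities on the line with $|\varphi(t)|\ge \text{const}\,(1+|t|)^{-\beta}$, where $\beta$ is a positive integer, the best exponent for the size of $Q_n$ is $1/(2\beta+3)$ (Theorem 2.5).

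The construction yields a theorem of Schuster's type for all translation invariant norms at once, in the sense defined in Section 3. No tail condition is needed here. If $\varphi$ has no zeros then, outside a single null set, one estimate converges in exactly those norms in which the translates of $F$ vary continuously. If $F$ has a density of finite norm, this condition is also necessary for every translation equivariant estimate, even one designed for the given norm with knowledge of $F$ up to location (Theorem 3.3). When $\varphi$ has no zeros the same estimate can be deconvolved consistently by any factor of $F$, without further smoothing. No rate is claimed at this level of generality.

Earlier convergence theorems treat a prescribed norm or scale of norms. See [1], [16] and [17] for derivatives, [2] for $L_1$, [6] and [11] for the uniform norm, and [3], [7] and [18] for deconvolution with a known error law. The closest results known to us are two of Donoho's. In [4] he bounds functionals of a density from below by minimizing them over a confidence set; the minimizing density changes with the functional. In [5], for Gaussian regression, he obtains one estimate that is as smooth as the truth, up to constants, in a range of Besov and Triebel norms. An exact smoothing has this property, with constant one, for every weakly lower semicontinuous, convex, translation invariant functional. We borrow Fourier division from the deconvolution literature, the choice of a bandwidth through the empirical characteristic function from Politis [13], and the role of continuous translation from the theory of homogeneous Banach spaces [9].

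**2. Exact representation of $f_n$.** Integrable functions are identified with finite measures, and $\hat m(t)=\int e^{it\cdot x}\,dm(x)$. We write $\delta$ for the unit mass at $0$, $F_n$ for the empirical distribution, and $T_zm$ and $D_\lambda m$ for the images of $m$ under $x\mapsto x+z$ and $x\mapsto\lambda x$. For a kernel $k$ we put $k_h=D_hk$. The letter $C$ denotes constants that may change from line to line.

Let $\gamma$ be the standard normal density. Let $b$ be a probability density in the Schwartz class with $\hat b(t)=0$ for $|t|>1$, and put $k=b*\gamma$. Let $\chi$ be a real, even, infinitely differentiable function equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$.

The estimate depends on a finite or countable set $\Lambda=\{\lambda_1=1,\lambda_2,\dots\}$ of positive numbers and on a positive summable sequence $(w_j)_{j\in\mathbb Z^d}$. With $I_j=j+[0,1)^d$, our conditions on $F$ will be:

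(i) For every $t$ there is a $\lambda\in\Lambda$ with $\varphi(\lambda t)\ne0$.

(ii) $\sup_jF(I_j)/w_j<\infty$.

The principal case is $\Lambda=\{1\}$. Then (i) says that $\varphi$ has no zeros, which is true of every infinitely divisible law and false for the uniform law. If $d=1$ and $\Lambda$ consists of the rationals $\lambda\ge1$, then (i) says only that $\varphi$ does not have compact support. If $\Lambda=\{1,\frac12,\frac14,\dots\}$, then (i) holds for every $F$. With $w_j=(1+|j|)^{-d}\log^{-2}(e+|j|)$, Markov's inequality gives (ii) whenever $F$ has a finite moment of some order greater than $d$.

**Lemma 2.1.** *With probability one, for all large $n$ and all $h,\lambda>0$,*

$$\sup_x|\gamma_h*D_\lambda(F_n-F)(x)|\le h^{-d}n^{-1/3}.$$

**Proof.** Let $\Delta_n$ be the uniform distance between the distribution functions of $F_n$ and $F$. It is unchanged by $D_\lambda$. By [10], $P(\Delta_n>\epsilon)\le C\exp(-cn\epsilon^2)$ with positive constants depending only on $d$. Hence, with probability one, $\Delta_n\le n^{-1/3}$ for large $n$. Integrating by parts in each coordinate, as in Lemma 2.2 of [16], bounds the supremum by

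$$\Delta_n\|\partial_1\cdots\partial_d\gamma_h\|_1=\Delta_n(2/\pi)^{d/2}h^{-d}.\qquad\square$$

The next lemma is the main step. In its application the $p_i$ are unknown, while everything entering the definition of $g$ is computed from the sample.

**Lemma 2.2.** *Let $p_i,p_i'$, $1\le i\le N$, be probability densities. Let $a_i$ be real integrable functions with $\sum_i\hat a_i(t)\hat p_i'(t)=1$ for $|t|\le1/h$. Let $U\ge0$ be integrable, with $p_i'-p_i\le U$ for every $i$. Put*

$$V=(N+1)\,U*\sum_i|a_i|,\qquad \eta=\int V,\tag{1}$$

*and suppose that $\eta\le\frac12$. Define*

$$R=\frac1N\sum_{l\ge1}V^{*l},\qquad g=(1-\eta)\,b_h*\Big(p_1'+R*\sum_ip_i'\Big).\tag{2}$$

*Then $g$ is a probability density, and there are real integrable functions $r_i$ such that*

$$g=(1-\eta)\,b_h*\Big(p_1+\sum_ip_i*r_i\Big),\qquad(1-\eta)\sum_i\|r_i\|_1\le3\eta.\tag{3}$$

*If $|p_i'-p_i|\le U$ for every $i$, the $r_i$ can be taken nonnegative.*

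**Proof.** Since $N\int R=\eta/(1-\eta)$, the function $g$ is a probability density. Put $E_i=p_i'-p_i$ and $V_0=V/(N+1)$. Because $\int E_i=0$, we have $\|E_i\|_1=2\int E_i^+\le2\int U$. Hence $v=\sum_ia_i*E_i$ satisfies $\|v\|_1\le2\int V_0\le\frac12$, and

$$\Gamma=\delta+v+v*v+\cdots$$

is a measure of total variation at most $2$. For $|t|\le1/h$ we have $\sum_i\hat a_i\hat p_i=1-\hat v$, so that $\hat\Gamma\sum_i\hat a_i\hat p_i=1$ there. Define

$$E=E_1+R*\sum_iE_i,\qquad r_i=R+a_i*E*\Gamma .$$

For $|t|\le1/h$ the transform of $p_1+\sum_ip_i*r_i$ is

$$\hat p_1+\hat R\sum_i\hat p_i+\hat E=\hat p_1'+\hat R\sum_i\hat p_i'.$$

The transform of $b_h$ vanishes elsewhere, so the identity in (3) holds. Also $\|E\|_1\le2(1-\eta)^{-1}\int U$, and therefore

$$(1-\eta)\sum_i\|r_i\|_1\le\eta+4\int V_0\le3\eta .$$

Now suppose that $|E_i|\le U$ for every $i$. Then $|v|\le V_0$ and

$$|E|\le U*(\delta+NR)=U*\sum_{j\ge0}V^{*j}.$$

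Consequently

$$|a_i*E*\Gamma|\le V_0*\sum_{j\ge0}V^{*j}*\sum_{l\ge0}V_0^{*l}
=\sum_{m\ge1}V_0^{*m}\sum_{j=0}^{m-1}(N+1)^j\le\frac1N\sum_{m\ge1}V^{*m}=R.$$

Thus $r_i\ge0$. $\square$

We now define the estimate. For positive integers $M$ and $N\le\operatorname{card}\Lambda$, put $h=1/M$ and, for $i\le N$,

$$p_i=\gamma_h*D_{\lambda_i}F,\qquad p_i'=\gamma_h*D_{\lambda_i}F_n,\qquad H_i(x)=\sum_jw_j\sup_{y\in I_j}\gamma_h(x-\lambda_iy).$$

Each $H_i$ is a summable combination of translates of one integrable function. Hence

$$U=\sum_{i\le N}\min\{M^dn^{-1/3},\ p_i'+MH_i\}$$

is integrable. If $S_n=\sum_i|\hat p_i'|^2$ is positive for $|t|\le2M$, define $a_i$ by

$$\hat a_i(t)=\chi(ht)\,\overline{\hat p_i'(t)}\big/S_n(t)$$

on that ball, and by $\hat a_i=0$ outside it. These are real Schwartz functions, and $\sum_i\hat a_i\hat p_i'=1$ for $|t|\le1/h$. Let $\eta(n,M,N)$ be given by (1). If $S_n$ has a zero in the ball, put $\eta(n,M,N)=\infty$.

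Write $\kappa_N=\max_{i\le N}\max(\lambda_i,1/\lambda_i)$. Among the pairs with $M,N\le n$ and

$$\eta(n,M,N)\le(2M\kappa_N^M)^{-1},\tag{4}$$

choose the one with the largest $M$, and then the smallest $N$. Denote it by $(M_n,N_n)$, and put $h_n=1/M_n$ and $\eta_n=\eta(n,M_n,N_n)$. Our estimate $f_n$ is the corresponding density (2). If no pair qualifies, take $f_n=k*F_n$ and $M_n=1$.

For $\Lambda=\{1\}$ this is a kernel estimate. Its kernel is $k_{h_n}$ convolved with the compound geometric distribution $(1-\eta_n)\sum_{l\ge0}V^{*l}$.

**Lemma 2.3.** *If* (i) *holds, then $M_n\to\infty$ with probability one.*

**Proof.** We work on the event of Lemma 2.1. Fix $M$. By (i) and compactness there is an $N$ such that $\sum_{i\le N}|\hat p_i|^2>0$ on the ball $B=\{|t|\le2M\}$. It suffices to show that $\eta(n,M,N)\to0$ for this pair.

The densities $p_i'$ converge to $p_i$ uniformly, and hence in $L_1$ by Scheffé's theorem. By dominated convergence,

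$$\int U\le\sum_i\int\min\{M^dn^{-1/3},\ p_i+MH_i\}+\sum_i\|p_i'-p_i\|_1\to0.$$

It remains to bound $\|a_i\|_1$. Write $\tilde p(x)=p(-x)$, and put $s=\sum_ip_i*\tilde p_i$ and $s_n=\sum_ip_i'*\tilde p_i'$. Then $\hat s_n=S_n$ and $\|s_n-s\|_1\to0$.

Wiener's lemma ([14], Chapter 1) states that if $s\in L_1$ and $\hat s$ has no zero on a compact set $B$, then $\hat a\hat s=1$ on $B$ for some $a\in L_1$. For large $n$ we have $\|a*(s-s_n)\|_1\le\frac12$. The function

$$a'=a*\sum_{l\ge0}\big(a*(s-s_n)\big)^{*l}$$

then satisfies $\|a'\|_1\le2\|a\|_1$ and $\hat a'S_n=1$ on $B$. In particular $S_n>0$ on $B$. Moreover $a_i$ is the convolution of $a'$, $\tilde p_i'$ and the inverse transform of $\chi(h\,\cdot)$. Thus $\|a_i\|_1$ stays bounded, and (1) gives the result. $\square$

**Theorem 2.4.** *Let $F$ be any distribution satisfying* (i). *With probability one, $h_n\to0$ and, for all large $n$,*

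$$f_n=(1-\eta_n)\,F*k_{h_n}+\sum_{i\le N_n}(D_{\lambda_i}F)*q_{n,i},\tag{5}$$

*where the $q_{n,i}$ are real integrable functions and*

$$\sum_i\|q_{n,i}\|_1\le3\eta_n,\qquad \eta_n\le\tfrac12h_n\kappa_{N_n}^{-1/h_n}.\tag{6}$$

*If* (ii) *also holds, then the $q_{n,i}$ are nonnegative for all large $n$. In particular, if $\Lambda=\{1\}$, then $f_n$ is an exact smoothing of every $F$ satisfying* (i) *and* (ii).

**Proof.** By Lemma 2.1, for large $n$ we have $|p_i'-p_i|\le M^dn^{-1/3}$ for all $M$ and $i$ simultaneously. Since also $p_i'-p_i\le p_i'$, it follows that $p_i'-p_i\le U$. Lemmas 2.2 and 2.3 and inequality (4) give (5) and (6), with $q_{n,i}=(1-\eta_n)k_{h_n}*r_i$.

Under (ii), eventually $M_n\ge\sup_jF(I_j)/w_j$. Then $p_i\le M_nH_i$, so that $p_i-p_i'\le U$ as well. The last part of Lemma 2.2 shows that $q_{n,i}\ge0$.

For $\Lambda=\{1\}$ take $Q_n=(1-\eta_n)k_{h_n}+q_{n,1}$. It has total mass one because $f_n$ does, and it tends weakly to $\delta$. $\square$

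We next ask how small the added error can be. Measure its size by $\ell(Q)=\int\min(|z|,1)\,dQ(z)$. Let $d=1$, let $\beta$ be a positive integer, and let $\mathcal F(\beta,L)$ consist of the distributions whose density $f$ and characteristic function satisfy

$$f(x)\le Le^{-|x|/2},\qquad|\varphi(t)|\ge L^{-1}(1+|t|)^{-\beta},\qquad|\varphi'(t)|+|\varphi''(t)|\le L|\varphi(t)|.$$

**Theorem 2.5.** (a) *For $0<c<1/(2\beta+3)$ there are kernel estimates $g_n$ and a constant $C$ with the following property. For large $n$ and every $F\in\mathcal F(\beta,L)$, with probability at least $1-Cn^{-2}$, we have $g_n=F*Q$ for a distribution $Q$ with $\ell(Q)\le Cn^{-c}$.*

(b) *If $L$ is large enough, depending on $\beta$, there is an $\epsilon>0$ with the following property. For large $n$ and every estimate $g_n$ there is an $F\in\mathcal F(\beta,L)$ such that, with probability at least $\frac18$, $g_n$ is not of the form $F*Q$ for any distribution $Q$ with $\ell(Q)\le\epsilon n^{-1/(2\beta+3)}$.*

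**Proof.** (a) Let $h=n^{-c}\le\frac13$, let $\rho(x)=1/(\pi(1+x^2))$, and put

$$K=(1-3h)\delta+3h\rho,\qquad g_n=b_h*K*F_n.$$

Define $W$ by $\hat W(t)=\chi(ht)/\varphi(t)$, and put $v=W*(F_n-F)$. Taking transforms shows that $\int v=0$ and that $g_n=F*Q$, where $Q=b_h*(K+K*v)$.

Suppose that $|v|\le h\rho$. Since $\rho*\rho\le2\rho$, we have $|K*v|\le2h\rho$, and so

$$0\le K+K*v\le\delta+5h\rho.$$

Then $Q$ is a distribution with $\ell(Q)\le Ch$. It is therefore enough to bound the probability that $u(x)=(1+x^2)v(x)$ exceeds $h/\pi$ in absolute value somewhere.

The functions $\hat W$ and $\hat W''$ are bounded by $Ch^{-\beta}$ and vanish for $|t|>2/h$. Hence $W^*(x)=(1+x^2)|W(x)|$ satisfies

$$\sup W^*\le Ch^{-\beta-1},\qquad\int (W^*)^2\le Ch^{-2\beta-1}.$$

Now $u(x)$ is a centered average of $n$ independent copies of $Y(x)=(1+x^2)W(x-X_1)$, and $|Y(x)|\le2(1+X_1^2)W^*(x-X_1)$. For each $m\ge2$ the bound on $f$ gives

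$$\sup_xEY(x)^2+\int EY(x)^2dx\le Ch^{-2\beta-1},\qquad\int E|Y(x)|^mdx\le Ch^{1-(\beta+1)m}.$$

Rosenthal's inequality [15] yields

$$E|u(x)|^m\le C\big\{n^{-m/2}(EY(x)^2)^{m/2}+n^{1-m}E|Y(x)|^m\big\}.$$

Integrating and using $nh\ge1$, we obtain $E\|u\|_m^m\le C(nh^{2\beta+1})^{-m/2}$.

The transform of $u$ vanishes for $|t|>2/h$, so $u$ is unchanged by convolution with the inverse transform of $\chi(ht/2)$. Hölder's inequality then gives $\sup|u|\le Ch^{-1/m}\|u\|_m$. Thus

$$P(\sup|u|>h/\pi)\le Ch^{-1}(nh^{2\beta+3})^{-m/2}.$$

This is at most $Cn^{-2}$ if $m$ is large enough.

(b) Let $J=\lceil n^{1/(2\beta+3)}\rceil$ and $h=1/J$. Let $f_0(x)=x^{\beta-1}e^{-x}/(\beta-1)!$ for $x>0$, and $f_0=0$ elsewhere. The operator $A=(1+d/dx)^\beta$ satisfies $Af_0=\delta$. Choose a nonzero real $\psi\in C_c^\infty(0,1)$ with integral zero. For $0<a\le1$ and $\sigma\in\{-1,1\}^J$ put

$$f_\sigma(x)=f_0(x)+ah^{\beta+1}\sum_{j=0}^{J-1}\sigma_j\,\psi\big((x-1)/h-j\big).$$

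Then $Af_\sigma=\delta+u_\sigma$, where $u_\sigma$ is supported in $(1,2)$. For large $n$,

$$\|u_\sigma\|_1\le Ch,\qquad\|u_\sigma'\|_1\le C,\qquad\|u_\sigma-u_\tau\|_1\ge c_1ah^2H(\sigma,\tau),\tag{7}$$

where $c_1>0$ and $H$ is Hamming distance. The transform of $f_\sigma$ is $(1+\hat u_\sigma(t))(1-it)^{-\beta}$, and $\hat u_\sigma,\hat u_\sigma',\hat u_\sigma''$ are uniformly $O(h)$. Since $f_0$ is bounded below on $[1,2]$, all the $f_\sigma$ belong to $\mathcal F(\beta,L)$ when $L$ and $n$ are large.

If $H(\sigma,\tau)=1$, the Kullback–Leibler divergence between the two sample laws is at most $Cna^2h^{2\beta+3}\le Ca^2$. Fix $a$ so small that their total variation distance is at most $\frac12$. Assouad's lemma ([19], Theorem 2.12) then says that every estimate $\hat\sigma$ has $E_\sigma H(\hat\sigma,\sigma)\ge J/4$ for some $\sigma$. For that $\sigma$,

$$P_\sigma\{H(\hat\sigma,\sigma)>J/8\}\ge\tfrac18.\tag{8}$$

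Let $\hat\sigma$ minimize, over $\tau$, the total variation of $Ag_n-u_\tau$ on $(1,2)$, infinite values being allowed. If $g_n=f_\sigma*Q$, then

$$Ag_n-u_\sigma=Q+(u_\sigma*Q-u_\sigma).$$

Here $Q((1,2))\le\ell(Q)$, and (7) gives $\|T_zu_\sigma-u_\sigma\|_1\le C\min(|z|,1)$. So the variation on $(1,2)$ is at most $C\ell(Q)$. By the choice of $\hat\sigma$ and (7),

$$c_1ah^2H(\hat\sigma,\sigma)\le2C\ell(Q).$$

If $\ell(Q)\le\epsilon n^{-1/(2\beta+3)}\le2\epsilon h$ and $\epsilon$ is small enough, then $H(\hat\sigma,\sigma)\le J/8$. The assertion follows from (8). $\square$

**3. A necessary and sufficient condition for convergence in an invariant norm.** By an *invariant norm* we mean a functional on finite signed measures of the form

$$\|m\|=\sup_{\psi\in\Psi}\Big|\int\psi\,dm\Big|,$$

where $\Psi$ is a nonempty family of bounded continuous complex functions closed under translation. It may be infinite, and it may vanish at nonzero measures. Examples are the total variation, the $L_p$ norm of any derivative ($1<p\le\infty$), the Hölder norms, and $\sup_\alpha c_\alpha\sup|\partial^\alpha m|$ for arbitrary positive constants $c_\alpha$.

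Such a norm is lower semicontinuous under weak convergence. If $\|m\|<\infty$, $q$ is integrable and $Q$ is a distribution, Fubini's theorem gives

$$\|m*q\|\le\|m\|\,\|q\|_1,\qquad\|m*Q-m\|\le\int\|T_zm-m\|\,dQ(z).\tag{9}$$

We say that $F$ has *continuous translates* if $\|F\|<\infty$ and $\|T_zF-F\|\to0$ as $z\to0$. For the uniform norm of $\partial^\alpha m$, this means that $\partial^\alpha F$ is a bounded, uniformly continuous function. Here the derivative is that of the measure, so $\alpha=0$ refers to the density.

A norm is *$\Lambda$-tempered* if there are constants $C,c\ge0$ such that

$$\|D_\lambda m\|\le C\max(\lambda,1/\lambda)^c\|m\|\qquad\text{for all }\lambda\in\Lambda\text{ and all }m\text{ of finite norm}.$$

When $\Lambda=\{1\}$ this is no restriction.

**Lemma 3.1.** *Let $F$ be a distribution, and let $f_n$ be any sequence satisfying* (5) *and* (6) *for large $n$, with $h_n\to0$. For every $\Lambda$-tempered invariant norm the following are equivalent:*

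(a) *$\|f_n\|<\infty$ for large $n$, and $\|f_n-f_m\|\to0$ as $n,m\to\infty$;*

(b) *$\|F\|<\infty$ and $\|f_n-F\|\to0$;*

(c) *$F$ has continuous translates.*

**Proof.** By (5) and (6), $f_n\to F$ weakly. Hence $\|f_n-F\|\le\liminf_m\|f_n-f_m\|$, and (a) implies (b). The triangle inequality gives the reverse implication.

Assume (b). For fixed large $n$, (5), (9) and the continuity of translation in $L_1$ show that $\|T_zf_n-f_n\|\to0$ as $z\to0$. Therefore

$$\limsup_{z\to0}\|T_zF-F\|\le2\|f_n-F\|,$$

and (c) follows on letting $n\to\infty$.

Assume (c). Once $1/h_n\ge c$, relations (5), (6) and (9) give

$$\|f_n-F*k_{h_n}\|\le\eta_n(1+3C\kappa_{N_n}^c)\|F\|\le\tfrac12(1+3C)h_n\|F\|.$$

The function $z\mapsto\|T_zF-F\|$ is bounded and tends to $0$ at the origin. By (9), $\|F*k_{h_n}-F\|\to0$, and (b) follows. $\square$

The next lemma concerns arbitrary estimates, that is, finite signed measures depending on $X_1,\dots,X_n$. Their errors are assumed measurable.

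**Lemma 3.2.** *Let $F$ be absolutely continuous, and fix an invariant norm. Suppose that, for every $\theta$ in a set of positive Lebesgue measure, the estimates $g_n$ satisfy $\|g_n-T_\theta F\|\to0$ in probability when the sample comes from $T_\theta F$. Then $\|T_zF-F\|\to0$ as $z\to0$.*

**Proof.** Fix $\epsilon>0$. For some $n$, the set

$$\Theta=\{\theta:\ P_\theta(\|g_n-T_\theta F\|\le\epsilon)\ge\tfrac34\}$$

has positive outer measure. Translation is continuous in $L_1$. So we can choose a ball that meets $\Theta$ in a set $\Theta_0$ of positive outer measure, and that is so small that the laws of $n$ observations at any two of its points are at total variation distance less than $\frac12$.

For $\theta,\theta'\in\Theta_0$, the two events in the definition of $\Theta$ must then intersect. Hence $\|T_{\theta-\theta'}F-F\|\le2\epsilon$. By lower semicontinuity this remains true for $\theta,\theta'$ in the closure of $\Theta_0$, which has positive measure. By Steinhaus's theorem, the differences of points of such a set contain a neighborhood of $0$. $\square$

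**Theorem 3.3.** *Let $F$ satisfy* (i), *and let $f_n$ be the estimate of Theorem 2.4. With probability one, statements* (a), (b) *and* (c) *of Lemma 3.1 are equivalent for every $\Lambda$-tempered invariant norm simultaneously. If $F$ is absolutely continuous, they are also equivalent to:*

(d) *$\|F\|<\infty$, and some sequence of estimates satisfies the hypothesis of Lemma 3.2.*

*In particular, if $\Lambda=\{1\}$ and $\varphi$ has no zeros, these assertions hold for all invariant norms.*

**Proof.** The event in Theorem 2.4 does not involve a norm, so Lemma 3.1 gives the first assertion. Lemma 3.2 shows that (d) implies (c). Conditions (i) and (c) pass from $F$ to each $T_\theta F$. Hence (c) implies (d), with $g_n=f_n$. $\square$

A translation equivariant estimate that converges at $F$ converges at all its translates, and so is covered by (d). Taking $\Lambda=\{1,\frac12,\frac14,\dots\}$ removes every assumption on $F$, and the uniform norm of each derivative is still $\Lambda$-tempered. For that estimate, $\partial^\alpha f_n$ converges uniformly if and only if $\partial^\alpha F$ is a bounded, uniformly continuous function. The case $\alpha=0$ is the condition of [16].

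In the first corollary the error law need not be specified until after $f_n$ has been computed.

**Corollary 3.4.** *Let $\Lambda=\{1\}$, and suppose that $\varphi$ has no zeros. With probability one there is an $n_0$ such that the following holds for every factorization $F=P*G$ into probability distributions.*

*For $n\ge n_0$ the equation $P*g_n=f_n$ has a unique integrable solution. The solutions converge weakly to $G$. They converge in $L_1$ if and only if $G$ has a density, and uniformly if and only if $G$ has a uniformly continuous density. Under* (ii), *$n_0$ can be chosen so that all of them are probability densities.*

**Proof.** By (5), one solution is

$$g_n=(1-\eta_n)G*k_{h_n}+G*q_{n,1}.$$

It is unique because $\hat P$ has no zeros. It is bounded and continuous because $q_{n,1}=(1-\eta_n)k_{h_n}*r_1$. Weak convergence follows from (6). The other assertions follow from Lemma 3.1 applied to $G$, and from the sign of $q_{n,1}$. $\square$

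**Corollary 3.5.** *Let $F$ satisfy* (i) *and* (ii). *With probability one there is an $n_0$ such that*

$$\Phi(f_n)\le\Phi(F)\quad(n\ge n_0),\qquad\Phi(f_n)\to\Phi(F),$$

*for every convex, weakly lower semicontinuous, translation invariant functional $\Phi$ on distributions that is not increased by any $D_\lambda$, $\lambda\in\Lambda$. The value $+\infty$ is allowed.*

**Proof.** For $n\ge n_0$, Theorem 2.4 exhibits $f_n$ as a mixture of the distributions $T_zD_\lambda F$, $\lambda\in\Lambda$. It is therefore a weak limit of finite convex combinations of them. All these belong to the closed convex set $\{\Phi\le\Phi(F)\}$, which proves the inequality. Since $f_n\to F$ weakly, we also have $\liminf\Phi(f_n)\ge\Phi(F)$. $\square$

For example, let $d=1$, let $\Lambda$ be the rationals $\lambda\ge1$, and take the weights $w_j$ given in Section 2. Suppose that $F$ has a finite moment of order greater than one and that $\varphi$ does not have compact support. Corollary 3.5 then applies at once to all $L_p$ norms of all derivatives, with total variation for $p=1$. It also applies to the Fisher information

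$$\sup_{\psi\in C_c^\infty}\int(2\psi'-\psi^2)\,dF,$$

whose estimation was studied in [1] and [8]. A single density estimate approaches all these quantities from below.

**4. A necessary and sufficient condition for exact smoothing.** We now show that conditions (i) and (ii), with $\Lambda=\{1\}$, are required by every method of estimation when the scale is unknown.

**Lemma 4.1.** *Let $F$ be absolutely continuous, and suppose that $\varphi$ has a zero. Let $g_n$ be any sequence of estimates. For all but countably many $\lambda>0$ there is an invariant norm in which $D_\lambda F$ has continuous translates, but in which $g_n$ does not converge in probability to $D_\lambda F$ when the sample comes from $D_\lambda F$.*

**Proof.** Let $t_0>0$ be the least modulus of a zero of $\varphi$, and put

$$\|m\|_{(\lambda)}=\sup_{|t|<t_0/\lambda}|\hat m(t)/\varphi(\lambda t)|.$$

This is an invariant norm. In it $D_\lambda F$ has norm one, and $T_zD_\lambda F-D_\lambda F$ has norm at most $t_0|z|/\lambda$.

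Let $A_{n,\lambda}\subset\mathbb R^{dn}$ be the set of samples for which $\|g_n-D_\lambda F\|_{(\lambda)}\le\frac12$. On this set, by continuity,

$$\tfrac12|\varphi(\lambda t)|\le|\hat g_n(t)|\le\tfrac32|\varphi(\lambda t)|\qquad(|t|\le t_0/\lambda).$$

So the least modulus of a zero of $\hat g_n$ is exactly $t_0/\lambda$. For fixed $n$ the sets $A_{n,\lambda}$ are therefore disjoint, and only countably many have positive Lebesgue measure. Outside a countable set of $\lambda$, every $A_{n,\lambda}$ has probability zero under $D_\lambda F$. $\square$

**Lemma 4.2.** *Let $\mathcal F$ be a class of absolutely continuous distributions, and let the estimates $g_n$ be probability distributions. Suppose that for each $F\in\mathcal F$ there is an $n$ such that, with positive probability, $g_n=F*Q$ for some distribution $Q$. Then there is a positive summable sequence $(w_j)$ for which every $F\in\mathcal F$ satisfies* (ii).

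**Proof.** Let $G_n$ be the expectation of $g_n$ under standard normal sampling, and put $G=\sum_n2^{-n}G_n$. With $B(j,r)$ the closed ball of center $j$ and radius $r$, define

$$w_j=\sum_{r=1}^\infty2^{-r}G(B(j,r)).$$

This sequence is positive. It is summable because $\sum_jG(B(j,r))\le(2r+1)^d$.

Fix $F\in\mathcal F$. If $g_n=F*Q$ and $r$ is so large that $Q(B(0,r-\sqrt d))\ge\frac12$, then

$$g_n(B(j,r))\ge\tfrac12F(I_j)\qquad\text{for all }j.\tag{10}$$

Hence (10) has positive probability under $F$ for some fixed $n$ and $r$. Since $F$ is absolutely continuous, (10) also has a positive probability $c$ under standard normal sampling. Taking expectations gives $w_j\ge2^{-n-r-1}c\,F(I_j)$ for all $j$. $\square$

**Theorem 4.3.** *Let $\mathcal F$ be a class of absolutely continuous distributions on $\mathbb R^d$ that is closed under $D_\lambda$ for all $\lambda>0$.*

(A) *There is a sequence of estimates that converges to each $F\in\mathcal F$, in every invariant norm in which $F$ has continuous translates, if and only if no member of $\mathcal F$ has a characteristic function with a zero. The convergence may be taken in probability or with probability one.*

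(B) *There is a sequence of estimates that is an exact smoothing of each $F\in\mathcal F$ if and only if, in addition, there is a positive summable sequence $(w_j)$ such that $\sup_jF(I_j)/w_j<\infty$ for every $F\in\mathcal F$.*

*In both cases the kernel estimate of Theorem 2.4, with $\Lambda=\{1\}$, has the required property.*

**Proof.** Theorem 3.3 gives sufficiency in (A), and Lemma 4.1 gives necessity. Theorem 2.4 gives sufficiency in (B). By (9), an exact smoothing has the convergence property in (A), so zeros are excluded in (B) as well. Lemma 4.2 supplies the sequence $(w_j)$. $\square$

Finally, the moment threshold $d$ is sharp for (B). Given a positive summable $(w_j)$, the divergence of $\sum_{j\ne0}|j|^{-d}$ allows us to choose distinct nonzero $j_m$ with $w_{j_m}\le8^{-m}|j_m|^{-d}$, $m\ge1$. Place mass $4^{-m}|j_m|^{-d}$ at $j_m$, place the remaining mass at $0$, and convolve with $\gamma$. The resulting $F$ has a finite moment of order $d$. Its characteristic function has no zeros, because the mass at $0$ was at least $\frac23$. Yet

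$$F(I_{j_m})/w_{j_m}\ge2^m\int_{I_0}\gamma\longrightarrow\infty .$$

Among densities whose characteristic functions have no zeros, one sequence of estimates is thus an exact smoothing of all those with a finite moment of some order greater than $d$. No sequence is an exact smoothing of all those with a finite moment of order $d$.

## REFERENCES

[1] Bhattacharya, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā Ser. A* **29** 373–382.

[2] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

[3] Devroye, L. (1989). Consistent deconvolution in density estimation. *Canad. J. Statist.* **17** 235–239.

[4] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

[5] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41** 613–627.

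[6] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

[8] Huber, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.* **2** 1029–1033.

[9] Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge Univ. Press.

[10] Kiefer, J. and Wolfowitz, J. (1958). On the deviations of the empiric distribution function of vector chance variables. *Trans. Amer. Math. Soc.* **87** 173–186.

[11] Maillard, G. (2025). A model-based approach to density estimation in sup-norm. arXiv:2506.20239.

[12] Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

[13] Politis, D. N. (2003). Adaptive bandwidth choice. *J. Nonparametr. Stat.* **15** 517–533.

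[14] Reiter, H. and Stegeman, J. D. (2000). *Classical Harmonic Analysis and Locally Compact Groups*, 2nd ed. Oxford Univ. Press.

[15] Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

[16] Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.* **40** 1187–1195.

[17] Silverman, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* **6** 177–184.

[18] Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21** 169–184.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
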